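# A Tight O(log γ) Approximation for the Knapsack Median Problem with a Fixed Number γ of Services

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, the approximability of the knapsack median problem with a fixed number $\gamma\ge2$ of services. Each client in a metric space needs one service. Each facility can offer various sets of services at arbitrary costs, and the total cost may not exceed a budget. We give a Las Vegas algorithm, with expected running time $4^\gamma$ times a polynomial, which respects the budget and approximates the connection cost within $O(\log\gamma)$. For every sufficiently large fixed $\gamma$, a ratio below a constant times $\log\gamma$ is NP-hard to achieve.

The algorithm rests on a theorem about metric spaces. Any $\gamma$ median objectives can be approximated simultaneously on one random laminar family, with expected distortion $O(\log\gamma)$ for every set of open facilities. This bound is optimal. Tree embeddings give it when each objective has one client. We show that it holds for any number of clients and any demands.

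## 1 Problem Definition

In the knapsack median problem, clients and facilities lie in a metric space. We must open facilities of total cost at most a budget $B$ and minimize the total connection cost of the clients. Kumar [Kum12] gave the first constant factor approximation which does not exceed the budget.

This line of work was motivated by content distribution networks. In such networks an open facility is not useful to every client. A cache stores only some objects, a server handles only some kinds of request, and a leased site is available only in some periods. The services also share costs and space, so they cannot be placed one at a time.

We therefore consider the following problem. There are $\gamma$ services, and each client has a demand for one of them. Each facility has a list of *options*, and an option specifies a cost and a set of services. We pick one option for each facility, at total cost at most $B$. Each client connects to the nearest facility offering its service, and the goal is to minimize the demand-weighted sum of the distances. We call this the `Multi-Service Knapsack Median Problem`. The case $\gamma=1$ is knapsack median.

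If $\gamma$ is unbounded, deciding feasibility already includes set cover. For fixed $\gamma$ feasibility is easy, and tree embeddings give a ratio of $O(\log n)$ on $n$ points. We show that the right ratio is independent of $n$, but not of $\gamma$.

- There is a Las Vegas $O(\log\gamma)$-approximation with expected running time $4^\gamma$ times a polynomial in the input size (Corollary 3.1). It never exceeds the budget. The time is polynomial as long as $\gamma=O(\log n)$.
- For every sufficiently large fixed $\gamma$, approximation within $\delta\log\gamma$ is NP-hard, where $\delta>0$ is an absolute constant (Theorem 5.1).

Our main theorem does not involve the budget. A *laminar estimate* consists of one laminar family of sets of points, with a penalty for each service and each set. A service pays the penalty of every set in which it is not offered, and these payments must cover its true connection cost.

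For every metric and all demands, we construct a random laminar estimate whose expected payment is $O(\log\gamma)$ times the true cost. This holds for every service and every placement of that service (Theorem 3.1), and no better order of growth is possible (Theorem 5.2). Since the estimate does not depend on the placements, it applies under any constraint linking them.

The constants are large, and we do not improve the known ratio for $\gamma=1$.

### 1.1 Related Work

Kumar's algorithm strengthens the natural linear program using a guess of the optimal value. His ratio was improved in several papers, including [Swa16, KLS18], and Gupta, Moseley and Zhou [GMZ21] obtained $6.387+\varepsilon$. These results concern a single service.

Ravi and Sinha [RS10] studied facility location with several commodities, minimizing the sum of opening and connection costs. They obtained logarithmic upper and lower bounds in $\gamma$. There the logarithm also multiplies the opening cost, and the hardness comes from set cover with growing $\gamma$. Our algorithm loses nothing in the opening cost. Our hardness holds for fixed $\gamma$, where set cover is easy.

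Two other problems fit our model. Baev, Rajaraman and Swamy [BRS08] gave a constant factor approximation for data placement with objects of different sizes, exceeding each cache capacity by at most the largest size. With $\gamma$ objects, we may take the sets of objects that fit in a cache as its options. This gives ratio $O(\log\gamma)$ with no excess, in time $2^{O(\gamma)}$ times a polynomial. Kumar and Sabharwal [KS07] gave a constant factor approximation for priority $k$-median with two priorities. We obtain one for any fixed number of priorities (Remark 3.1).

Random tree embeddings with polylogarithmic distortion are due to Bartal [Bar96]. Fakcharoenphol, Rao and Talwar [FRT04] obtained the optimal distortion $O(\log n)$, and there is a version with distortion $O(\log k)$ for $k$ terminals [GNR10]. That version handles $\gamma$ services with one client each. In our setting every point may be a client.

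For a single radius and a single kind of client, Chakrabarty and Negahbani [CN19] reduced constrained center problems to problems on partitions. Anegg, Vargas Koch and Zenklusen [AVZ22] treated $\gamma$ colors of clients, again at a single radius, with a loss of $O(2^\gamma)$.

### 1.2 Our Techniques

A laminar family serves a client well at radius $r$ if a small set of the family contains the client's $r$-ball. Tree embeddings try to arrange this for every client. We allow a client to use the ball of a nearby *proxy* instead. The proxy must need the same service and come no later in a given priority order. Choosing these orders by multiplicative weights ensures that no proxy is overloaded in expectation.

To build the family, we partition the space randomly at each scale. A ball influences these partitions for only $O(\log\gamma)$ scales, and only while it has few possible proxies nearby. Hence only $\gamma^{O(1)}$ balls compete in any neighborhood. Two difficulties remain.

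First, a ball that has stopped competing may still be cut at a higher scale. We therefore protect a sparse collection of balls from all higher cuts. A lottery ensures that a ball with many possible proxies almost always has a protected one.

Second, the telescoping sum in the analysis of [FRT04] breaks when balls stop competing. We show that its total error is at most the total volume of the balls that stop.

Several ingredients are known. Consolidating clients in a priority order comes from [CGTS02, CN19]. The random partitions are a weighted form of those of Calinescu, Karloff and Rabani [CKR04]. Passing from a bound on a weighted average to a distribution follows [CCG+98], with the variable step sizes of [GK07].

Section 2 fixes notation. Section 3 derives the main theorem and the algorithm from one technical lemma, which is proved in Section 4. Section 5 gives the lower bounds.

## 2 Preliminaries

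We are given a finite set $V$ of points with a metric $c$, scaled so that distinct points are at distance at least 1. Clients and facilities sit at points, possibly several at one point. We write $\mathrm{Ball}(v,r)=\{x\in V:c(v,x)\le r\}$. All input numbers are rational and given in binary.

Each client $j$ has a demand $d_j>0$ and a service in $\{1,\dots,\gamma\}$. We assume $\gamma\ge2$, and ignore services with no clients. For a nonempty set $S\subseteq V$, define
$$\mathtt{cost}_\sigma(S)=\sum_{j\text{ of service }\sigma}d_j\,c(j,S).$$

The options of each facility are listed explicitly. Staying closed, if allowed, is an option with no services. A solution picks one option per facility, at total cost at most $B$, so that each service $\sigma$ is offered at a nonempty set $S_\sigma$ of points. Its connection cost is $\sum_\sigma\mathtt{cost}_\sigma(S_\sigma)$, and the minimum is denoted by $\mathtt{OPT}$.

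For every integer $t$, let $r_t=128^{t-1}$. Thus a ball of radius $r_0$ is a single point. Let $T$ be the least positive integer such that $r_T$ is at least the diameter of $V$.

A family of sets is *laminar* if any two members are disjoint or nested. Our laminar families always contain $V$ and all singletons. All constants hidden by $O(\cdot)$ are absolute.

## 3 Laminar Estimates

A *laminar estimate* is a laminar family $\mathcal L$ on $V$, with penalties $p_\sigma(A)\ge0$, such that
$$g_\sigma(S):=\sum_{A\in\mathcal L:\ A\cap S=\emptyset}p_\sigma(A)\ \ge\ \mathtt{cost}_\sigma(S)$$
for every service $\sigma$ and every nonempty $S\subseteq V$.

**Theorem 3.1.** *In expected polynomial time, one can compute a probability distribution on polynomially many laminar estimates such that, for every service $\sigma$ and every nonempty $S\subseteq V$,*
$$\mathbb E[g_\sigma(S)]\le O(\log\gamma)\cdot\mathtt{cost}_\sigma(S).$$

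The algorithmic result follows by dynamic programming.

**Corollary 3.1.** *Given a feasible instance, one can find a solution within the budget whose connection cost is $O(\log\gamma)\cdot\mathtt{OPT}$. The expected running time is $4^\gamma$ times a polynomial in the input size.*

*Proof:* For some estimate in the distribution, an optimal solution has $\sum_\sigma g_\sigma(S_\sigma)=O(\log\gamma)\cdot\mathtt{OPT}$. It therefore suffices to minimize this sum within a factor of 2 for each estimate, and return the best solution found.

Fix an estimate, and let $M=\gamma|\mathcal L|$. Guess the largest single penalty $P$ paid by a minimizer, possibly zero, and forbid paying any larger penalty. If $P>0$, round the other penalties up to multiples of $P/M$. This adds at most $P$ to the sum and leaves at most $M^2+1$ possible totals.

For each $A\in\mathcal L$, keep a table indexed by the set of services offered in $A$ and by the total rounded penalty on members of $\mathcal L$ contained in $A$. An entry holds the least cost of options for the facilities in $A$ that achieve these values.

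To compute the table, merge the children of $A$ one at a time, taking unions of service sets and sums of penalties. For a singleton, merge the facilities at that point. Then add $p_\sigma(A)$ for each missing service $\sigma$. Each merge takes $4^\gamma$ times a polynomial number of steps. At $V$, choose the least total penalty among entries which offer every service and cost at most $B$. ∎

**Remark 3.1.** Suppose each option also contributes to a fixed number of counters with polynomially bounded integer values, and the totals are constrained. Adding the counters to the tables preserves Corollary 3.1 and satisfies these constraints exactly. For priority $k$-median with a fixed number of priorities, each priority is a service. A facility offers its own priority and all lower ones, and one counter per priority limits the number of such facilities.

We now state the main technical lemma.

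**Lemma 3.1.** *Suppose that for each $t\in\{1,\dots,T\}$ we are given a linear order on the clients and weights $\omega(j,t)>0$. In expected polynomial time, one can sample a laminar family $\mathcal L$ and, for every $j$ and $t$,*

- *a client $\pi_t(j)$ with the same service as $j$, no later than $j$ in the $t$-th order, and*
- *a set $A_t(j)\in\mathcal L$ containing $\mathrm{Ball}(\pi_t(j),r_t)$,*

*such that $\Delta_t(j):=\max_{x\in A_t(j)}c(j,x)$ satisfies*
$$\mathbb E\Big[\sum_{j,t}\omega(j,t)\Delta_t(j)\Big]\le O(\log\gamma)\sum_{j,t}\omega(j,t)\,r_t.$$

*Proof of Theorem 3.1:* Let $\alpha=O(\log\gamma)$ be twice the factor in Lemma 3.1. By Markov's inequality, an expected two trials give an outcome with
$$\sum_{j,t}\omega(j,t)\Delta_t(j)\le\alpha\sum_{j,t}\omega(j,t)r_t.\tag{3.1}$$

Extend any outcome by setting $\pi_0(j)=j$ and $A_0(j)=\mathrm{Ball}(j,r_0)$. For each $j$ and $0\le t<T$, add $d_j\Delta_{t+1}(j)$ to the penalty of $A_t(j)$ for the service of $j$.

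These penalties form a laminar estimate. Indeed, given a nonempty $S$, let $t$ be the least index such that $A_t(j)$ meets $S$. It exists because $A_T(j)=V$. If $t=0$, then $c(j,S)=0$. Otherwise $c(j,S)\le\Delta_t(j)$, and the penalty placed on $A_{t-1}(j)$ is paid.

Let $I$ be the set of pairs $(j,t)$ with $0\le t<T$. Define the *load* of a pair by
$$\ell(j,t)=\frac1{d_jr_{t+1}}\sum_{j':\ \pi_t(j')=j}d_{j'}\Delta_{t+1}(j').$$
If $A_t(j')$ misses $S$, then $c(\pi_t(j'),S)>r_t$. Hence
$$g_\sigma(S)\le\sum_{j\text{ of service }\sigma}d_j\sum_{t:\ r_t<c(j,S)}\ell(j,t)\,r_{t+1}.$$
We have $\sum_{t:\,r_t<x}r_{t+1}\le130x$ for every $x\ge0$. So it suffices to find a distribution under which every expected load is $O(\alpha)$.

Given any positive vector $y$ indexed by $I$, we can find an outcome with
$$\sum_Iy(j,t)\ell(j,t)\le\alpha\sum_Iy(j,t).\tag{3.2}$$
To do so, put $z(j,t)=y(j,t)/(d_jr_{t+1})$. For $1\le t<T$, order the clients by increasing $z(\cdot,t)$. The $T$-th order is arbitrary. Set $\omega(j,t+1)=d_jz(j,t)$. The left side of (3.2) is
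$$\sum_I z(\pi_t(j),t)\,d_j\Delta_{t+1}(j)\le\sum_I\omega(j,t+1)\Delta_{t+1}(j),$$
and (3.2) follows from (3.1).

Start with $y=\mathbf 1$. In each round, find an outcome satisfying (3.2), set $\eta=1/\max(\alpha,\|\ell\|_\infty)$, and multiply each $y(j,t)$ by $1+\eta\ell(j,t)$. Stop as soon as $\tau:=\alpha\sum\eta$, summed over the rounds so far, is at least $\ln(3|I|)$. Then $\tau\le\ln(3|I|)+1$.

Each round multiplies $\sum_I y$ by at most $1+\eta\alpha$. Since $1+x\ge2^x$ on $[0,1]$, at the end every pair satisfies
$$2^{\sum\eta\ell(j,t)}\le y(j,t)\le|I|e^\tau\le e^{2\tau}.$$
Thus $\sum\eta\ell(j,t)\le3\tau$. Giving the outcome of each round probability $\alpha\eta/\tau$ makes every expected load at most $3\alpha$.

Finally, each round either adds 1 to $\tau$ or doubles a coordinate of $y$. So there are $O(|I|\log(3|I|))$ rounds. ∎

## 4 Constructing the laminar family

This section proves Lemma 3.1. Let $a$ be the least positive integer with $128^a\ge60\gamma a$, and set
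$$G=128^a,\qquad h=3a,\qquad K=40h,$$
$$m=3\gamma G,\qquad N=(2a+1)\gamma m,\qquad L=(2a+1)NG^2.$$
The numbers $a,h,K$ are $O(\log\gamma)$, and $G,m,N,L$ are $\gamma^{O(1)}$. Note that $G\ge20\gamma h$ and $r_{t+a}=Gr_t$.

### 4.1 The construction

**(i) Consolidating clients :** For each service and each $t$, scan the clients of that service in the $t$-th order. Keep a client if it is farther than $Kr_t$ from all those already kept. Otherwise give its weight to a kept client within distance $Kr_t$.

A kept client together with its level $t$ is a *request*. Let $\omega(v)$ be the total weight of a request $v$, and call $w(v)=\omega(v)r_t$ its *volume*. The total volume is
$$W=\sum_{j,t}\omega(j,t)r_t.$$

A *peer* of $v$ is a request of the same service and level which is no later than $v$ in the order. In particular, $v$ is its own peer. To *serve* $v$, we choose a peer $v'$ and a set $A\in\mathcal L$ containing $\mathrm{Ball}(v',r_t)$. The *price* is $\Delta(v)=\max_{x\in A}c(v,x)$.

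All clients merged into $v$ use the same peer and the same set. This adds at most $KW$ to the sum in Lemma 3.1. It therefore suffices to prove
$$\mathbb E\Big[\sum_v\omega(v)\Delta(v)\Big]=O(\log\gamma)\cdot W.\tag{4.1}$$

**(ii) Choosing protected requests :** For each service and level $t$, scan the requests in order. Make a request an *anchor* if it is farther than $r_{t+2a}$ from all earlier anchors of that service and level.

Next, sample each request independently with probability $1/\gamma$. A sampled request of level $t$ is a *winner* if no other sampled request of level $t$, of any service, lies within distance $Kr_t/2$ of it.

Let $D(v)$ be the least radius of a ball around $v$ containing at least $m$ peers of $v$. If $v$ has fewer than $m$ peers, set $D(v)=\infty$. Note that $D(v)>Kr_t$.

**Fact 4.1.** *Every request $v$ of level $t$ has an anchor among its peers within distance $r_{t+2a}$. If $D(v)$ is finite, then with probability at least $1-G^{-2}$ it has a winner among its peers within distance $D(v)$.*

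*Proof:* The first statement is immediate from the scan. For the second, take $m$ peers within distance $D(v)$. They are more than $Kr_t$ apart, so their balls of radius $Kr_t/2$ are disjoint. Each such ball contains at most one level-$t$ request of each service. These peers therefore win independently, each with probability at least
$$\frac1\gamma\Big(1-\frac1\gamma\Big)^{\gamma-1}\ge\frac1{3\gamma}.$$
The probability that none wins is at most $e^{-G}\le G^{-2}$. ∎

**(iii) Choosing centers :** This step is deterministic. A request $v$ of level $t$ is *eligible* at level $s$ if
$$t\le s\le t+2a\qquad\text{and}\qquad56r_s<D(v).$$
Since $K>56$, these levels form a nonempty interval $[t,\bar t\,]$, where $\bar t$ depends on $v$.

Process the levels $s$ in increasing order. The *candidates* at level $s$ are the eligible requests that have not been dropped earlier. *Drop* a candidate if another candidate within distance $28r_s$ has more than $L$ times its volume. The remaining candidates are the *centers* of level $s$. The levels at which a given request is a center form an interval, possibly empty.

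**Fact 4.2.** *A ball of radius $14r_s$ contains at most $N$ centers of level $s$, and their volumes are within a factor $L$ of each other. The total volume of dropped requests is at most $W/G^2$.*

*Proof:* Consider the candidates of one service and one request level in a ball of radius $28r_s$. Let $v$ be the last of them in the order. All of them are peers of $v$ within distance $56r_s<D(v)$, so there are fewer than $m$. Thus this ball contains at most $N$ candidates altogether. The statement about volumes follows from the dropping rule.

Charge each dropped request to a candidate that caused it to be dropped. A request $v$ receives at most $N$ charges at each of at most $2a+1$ levels. Each charge is less than $w(v)/L$, so their sum is at most $w(v)/G^2$. ∎

The *backups* of level $s$ are the winners of level $s$ and the anchors of level $s-a$. By their separation, a ball of radius $14r_s$ contains at most one such winner and at most one such anchor per service. It therefore contains at most $\gamma+1$ backups.

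**(iv) Contracting protected balls :** For a request $v$ of level $t$ and any $s\ge t$, define its *guard*
$$Y_s(v)=\mathrm{Ball}(v,\ r_t+r_{s-h+1}).$$
Its radius is at most $2r_s$. If $s<t+h$, the radius is at most $2r_t$.

We call $Y_s(v)$ *protected* if $v$ is a winner and $t\le s<t+h$, or if $v$ is an anchor and $t+a\le s<t+a+h$.

Start from the complete graph on $V$ with lengths $c$. Give length zero to every edge whose ends lie in a common protected guard $Y_s(v)$. Let $c_s\le c$ be the resulting shortest path pseudometric.

**Lemma 4.1.** *For all $x,x'\in V$, we have $c(x,x')\le2c_s(x,x')+10r_s$.*

*Proof:* Take a $c_s$-shortest path with as few edges as possible. Each protected guard accounts for at most one of its zero-length edges, since otherwise the path could be shortcut. Let $X$ be the length of the path under $c$.

Consider a family of guards of a common radius $R$, around points more than $\theta R$ apart, where $\theta>2$. If the path uses $k$ of them, then $(k-1)(\theta-2)R\le X$. The corresponding edges have total $c$-length at most
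$$2Rk\le2R+\frac{2X}{\theta-2}.$$

The winners give at most $h$ such families, one for each level $t\in(s-h,s]$. Here $R\le2r_t$, and we may take $\theta=10h$. Together they contribute at most $\sum_{t\le s}4r_t+X/4$.

The anchors give at most $\gamma h$ families, one for each service and relevant level $t$. Here $R\le2r_{t+a}$, and the separation exceeds $Gr_{t+a}$. So we may take $\theta=G/2\ge10\gamma h$. Also $R\le2r_{s-a}=2r_s/G$. Together they contribute at most $r_s/5+X/4$.

Hence $X\le c_s(x,x')+X/2+5r_s$, which proves the lemma. ∎

**(v) Forming the sets :** For each level $s=1,\dots,T+2a+h$, use fresh randomness as follows. Choose $\beta_s$ uniformly from $[r_s/2,r_s]$. List the centers of level $s$ by repeatedly drawing an unlisted center with probability proportional to its volume. Append the backups of level $s$ in uniformly random order.

The *raw label* of a point $x$ at level $s$ is the first entry $z$ of the list with $c_s(z,x)\le\beta_s$. If there is no such entry, the label is $\bot$. By Lemma 4.1, a point with raw label $z\ne\bot$ lies within distance $12r_s$ of $z$.

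We define *final labels* and sets together.

- To obtain the final labels at level $s$, take the inclusion-maximal sets among those of levels at most $s-h$. In each such set, pick one point and give its raw label to the whole set. All other points keep their raw labels.
- To obtain the sets of level $u$, for $1\le u\le T+2a$, group together points whose final labels agree at all levels in $[u,u+h)$. Discard the groups whose final label at level $u$ is $\bot$.

Sets of level at most $s-h$ depend only on final labels below level $s$, so the definition is not circular. Let $\mathcal L$ consist of all these sets, the singletons and $V$.

**Lemma 4.2.** *The family $\mathcal L$ is laminar, and each set of level $u$ has diameter at most $26r_u$.*

*Moreover, let $v$ be a request of level $t$ which is a center or backup of level $u$. Suppose that for every $s\in[u,u+h)$, all points of $Y_s(v)$ have the same raw label at level $s$. Then some set of level $u$ contains $\mathrm{Ball}(v,r_t)$.*

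*Proof:* We use induction on the levels. A set of level $u$ has a single final label at every level $s\ge u$. For $s<u+h$ this is its definition. For $s\ge u+h$, it lies inside one of the maximal sets used at level $s$. Consequently, any set of level at least $u$ either contains it or is disjoint from it.

By induction, the maximal sets used at level $s$ have diameter at most $26r_{s-h}\le r_{s-h+1}$. So the final label of each point is the raw label of a point within distance $r_{s-h+1}\le r_s$. A point with final label $z\ne\bot$ is therefore within $13r_s$ of $z$. This gives the diameter bound.

The same observation shows that each point of $\mathrm{Ball}(v,r_t)$ takes its final label at level $s$ from a point of $Y_s(v)$. Under the hypothesis, the ball therefore has a single final label at each level in $[u,u+h)$. At level $u$ this label is not $\bot$, because $v$ is on the list. ∎

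Finally, serve each request at the least price available in $\mathcal L$. Only the position of $\beta_s$ among the distances $c_s$ matters, so all steps can be carried out in expected polynomial time.

**Summary :** A protected guard has $c_s$-diameter zero and hence a single raw label. Lemma 4.2 and Fact 4.1 give the following properties.

- The $r_t$-ball of a winner of level $t$ lies in a set of diameter at most $26r_t$.
- The $r_t$-ball of an anchor of level $t$ lies in a set of diameter at most $26r_{t+a}$.
- Every request of level $t$ can always be served through an anchor, at price at most $r_{t+2a}+26r_{t+a}\le2G^2r_t$.

### 4.2 Bounding the expected price

Say that a request $v$ is *cut at level $s$* if $Y_s(v)$ contains points with different raw labels at level $s$.

If $v$ is a center of level $s$, let $\mathtt{in}_s(v)$ be the total volume of the level-$s$ centers within distance $r_s/4$ of $v$. Let $\mathtt{out}_s(v)$ be the corresponding volume within distance $14r_s$. Define
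$$\lambda_s(v)=1+\ln\frac{\mathtt{out}_s(v)}{\mathtt{in}_s(v)}.$$
These quantities are deterministic.

**Lemma 4.3.** *Let $R$ be the radius of $Y_s(v)$. The probability that $v$ is cut at level $s$ is $O(\log\gamma)\cdot R/r_s$. If $v$ is a center of level $s$, it is also at most $4\lambda_s(v)R/r_s$.*

*Proof:* Condition on the winners, which fixes $c_s$, and write $Y=Y_s(v)$. An entry of the list *reaches* $Y$ if it is within $c_s$-distance $\beta_s$ of some point of $Y$. It *covers* $Y$ if this holds for all points of $Y$. By Lemma 4.1, only entries within distance $14r_s$ of $v$ can reach $Y$. We consider only these entries.

If $v$ is cut, then the first entry that reaches $Y$ does not cover it. For a fixed entry, reaching without covering confines $\beta_s$ to an interval of length at most $2R$. This has probability at most $4R/r_s$.

Sort the centers under consideration by increasing $c_s$-distance from $Y$, and let their volumes be $w_1,w_2,\dots$. The $k$-th center can be the first to reach $Y$ only if it is listed before the preceding $k-1$. This event is independent of $\beta_s$ and has probability $w_k/(w_1+\dots+w_k)$. By Fact 4.2, these probabilities sum to at most $1+\ln(NL)$. The same argument for the backups gives a sum of at most $1+\ln(\gamma+1)$. This proves the first bound.

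For the second bound we may assume $R\le r_s/4$, since otherwise it exceeds 1. Then every center counted in $\mathtt{in}_s(v)$, including $v$, always covers $Y$. Any entry which causes a cut must be listed before all of them, so it is not a backup. Repeat the argument for the other centers, adding $\mathtt{in}_s(v)$ to each denominator. The sum is now at most $\ln(\mathtt{out}_s(v)/\mathtt{in}_s(v))$. ∎

The next claim replaces the usual telescoping argument. Its sum ranges over the requests that are never dropped. Each of these is a center throughout its interval $[t,\bar t\,]$.

**Claim 4.1.** $\displaystyle\sum_vw(v)\sum_{s=t}^{\bar t}\lambda_s(v)\le\big(2a+2+\ln(NL)\big)W.$

*Proof:* For each such request,
$$\sum_{s=t}^{\bar t}\lambda_s(v)\le(2a+1)+\ln\frac{\mathtt{out}_{\bar t}(v)}{\mathtt{in}_t(v)}+\sum_{s=t}^{\bar t-1}\ln\frac{\mathtt{out}_s(v)}{\mathtt{in}_{s+1}(v)}.$$
The middle term is at most $\ln(NL)$, since $\mathtt{in}_t(v)\ge w(v)$ and $\mathtt{out}_{\bar t}(v)\le NLw(v)$. It remains to show that the last terms, weighted by $w(v)$, sum to at most $W$.

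Say that a request *retires* at level $s$ if it is a center of level $s$ but not of level $s+1$. Each request retires at most once. Let $X_s(v)$ be the volume retiring at level $s$ within distance $14r_s$ of $v$. Since $r_{s+1}/4=32r_s$, we have $\mathtt{out}_s(v)\le\mathtt{in}_{s+1}(v)+X_s(v)$. Hence
$$\ln\frac{\mathtt{out}_s(v)}{\mathtt{in}_{s+1}(v)}\le\frac{X_s(v)}{\mathtt{in}_{s+1}(v)}.$$

Multiply by $w(v)$, sum, and collect the terms belonging to a request $z$ which retires at level $s$. Let $C$ be the set of centers of level $s+1$ within distance $14r_s$ of $z$. These terms add up to at most
$$w(z)\sum_{v\in C}\frac{w(v)}{\mathtt{in}_{s+1}(v)}.$$
Any two members of $C$ are within $28r_s\le r_{s+1}/4$ of each other. So every denominator is at least the total volume of $C$, and the expression is at most $w(z)$. Summing over $z$ proves the claim. ∎

*Proof of Lemma 3.1:* We establish (4.1). A dropped request $v$ can use an anchor, so $\omega(v)\Delta(v)\le2G^2w(v)$. By Fact 4.2, all dropped requests together contribute at most $2W$.

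Fix a request $v$ of level $t$ which is never dropped. Call $u\in[t,\bar t\,]$ *good* if $v$ is not cut at any level in $[u,u+h)$.

Suppose first that a good level exists, and let $u$ be the least one. By Lemma 4.2, $\Delta(v)\le26r_u$. If $u>t$, then $v$ is cut at level $u-1$, because $u-1$ is not good. For $s\le\bar t$, the guard has radius at most $2r_t$. By Lemma 4.3, this case contributes at most
$$26r_t+\sum_{s=t}^{\bar t-1}26r_{s+1}\cdot\frac{8r_t}{r_s}\lambda_s(v)=O(r_t)\sum_{s=t}^{\bar t}\lambda_s(v)\tag{4.2}$$
to the expected price.

Now suppose that no level is good. Then $v$ is cut at some level in $[\bar t,\bar t+h)$. By the first bound of Lemma 4.3, this has probability at most
$$O(\log\gamma)\sum_{s=\bar t}^{\bar t+h-1}\frac{r_t+r_{s-h+1}}{r_s}\le O(\log\gamma)\Big(\frac{2r_t}{r_{\bar t}}+\frac{128h}{G^3}\Big)=O(\log\gamma)\frac{r_t}{r_{\bar t}}.\tag{4.3}$$
The last step uses $h\le G$ and $r_{\bar t}\le G^2r_t$. There are two possibilities.

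- If $\bar t=t+2a$, an anchor serves $v$ at price at most $2r_{\bar t}$.
- Otherwise $D(v)\le56r_{\bar t+1}$. If a peer within distance $D(v)$ is a winner, it serves $v$ at price at most $D(v)+26r_t=O(r_{\bar t})$. By Fact 4.1, there is no such winner with probability at most $G^{-2}$. In that event we use an anchor, at price at most $2G^2r_t$.

By (4.3), the case with no good level contributes at most $O(\log\gamma)\,r_t+2r_t$ to the expected price. This bound does not require the cuts and the winners to be independent.

Multiply this bound and (4.2) by $\omega(v)$ and sum over $v$. Claim 4.1 gives (4.1). ∎

## 5 Lower bounds

**Theorem 5.1.** *There is an absolute constant $\delta>0$ such that, for every sufficiently large fixed $\gamma$, it is NP-hard to approximate the `Multi-Service Knapsack Median Problem` with $\gamma$ services within $\delta\log\gamma$. This holds even with unit demands.*

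*Proof:* We use the following result of Petrank [Pet94]. There are absolute constants $Q$ and $\mu>0$ for which this problem is NP-hard: given triples on $n$ elements, with each element in at most $Q$ triples, distinguish between the cases

- there are $n/3$ disjoint triples, and
- every family of disjoint triples has size at most $(1-\mu)n/3$.

Let $k$ be the largest integer with $(2Q+1)^k\le\gamma$. In the incidence graph of elements and triples, at most $(2Q+1)^k$ elements lie within distance $2k$ of any element, counting that element. We can therefore greedily assign services so that two elements of the same service are at distance at least $2k+2$.

Each element is a client of unit demand. Each triple is a facility which either stays closed at no cost or offers the services of its three elements at cost 1. The metric is the graph distance truncated at $2k+1$. Add a free facility offering all services at distance $2k+1$ from every other point. The budget is $n/3$.

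In the first case, opening the disjoint triples gives connection cost $n$.

In the second case, consider any at most $n/3$ open triples, and take a maximal disjoint subfamily. Each remaining open triple covers at most two further elements. So at most
$$\frac{2n}3+\frac{(1-\mu)n}3=n-\frac{\mu n}3$$
elements are covered. An uncovered element is served either by the free facility or by a triple containing another element of its service. Either way it pays $2k+1$.

The ratio between the two cases is at least $\mu(2k+1)/3=\Omega(\log\gamma)$. ∎

The distortion in Theorem 3.1 is optimal without any complexity assumption. The proof is the usual argument from graphs of large girth.

**Theorem 5.2.** *For every sufficiently large $\gamma$, there is an instance on which any distribution of laminar estimates satisfying $\mathbb E[g_\sigma(S)]\le\alpha\cdot\mathtt{cost}_\sigma(S)$ for all $\sigma$ and all nonempty $S$ has $\alpha=\Omega(\log\gamma)$.*

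*Proof:* Take a connected cubic graph with $n\le\gamma$ vertices and girth $\Omega(\log\gamma)$ [ES63]. Put one unit client at each vertex $j$, with its own service, also called $j$.

Since $\mathtt{cost}_j(\{j\})=0$, every set with a positive penalty for service $j$ contains $j$. These sets form a chain. It follows that
$$C_j=\{x:g_j(\{x\})\le10\alpha\}$$
is a member of $\mathcal L$ containing $j$. Since $g_j(\{x\})\ge c(j,x)$, it lies in $\mathrm{Ball}(j,10\alpha)$.

The maximal sets $C_j$ partition the vertices. By Markov's inequality, each neighbor of $j$ belongs to $C_j$ with probability at least $9/10$. So in some outcome at least $\frac9{10}\cdot\frac{3n}2>n$ edges lie inside parts, and some part contains a cycle. A ball of radius $10\alpha$ can contain a cycle only if the girth is at most $20\alpha+1$. ∎
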